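\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\mR}{\mathbb R}
\newcommand{\mC}{\mathbb C}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\ve}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\bn}{\mathbf n}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dto}{\stackrel{d}{\to}}

\newtheorem{thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Ex}{Example}

\title{Unit Canonical Correlations of Over-Differenced Processes:\\ Limit Distributions and Inference on Spectral Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonical variate analysis (CVA) starts from the sample canonical correlations between $p$ future and $p$ past observations. If the spectral density has zeros, as it does after over-differencing, some of these correlations approach one.

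We derive their limit distribution for vector linear processes with zeros of any multiplicity at unknown frequencies. The horizon $p\to\infty$ may be as large as a fixed fraction of the sample size $T$. A zero of partial multiplicity $k$ produces correlations at distances of order $p^{-1},p^{-3},\dots,p^{-(2k-1)}$ from one. The rescaled distances converge to constants if $p=o(T)$, and to functionals of Brownian motions if $p$ is proportional to $T$.

Hence a single singular value decomposition estimates the number and the multiplicities of the zeros consistently. Comparing two horizons gives a test whose limit is free of nuisance parameters and which has power against zeros at distance $O(1/T)$ from the unit circle. Neither the frequencies nor a model for the short run dynamics are needed.
\end{abstract}

\section{Introduction}

Canonical variate analysis (CVA; Larimore, 1983) estimates a state space model from the canonical correlations between the future and the past of a time series $y_t\in\mR^s$, $t=1,\dots,T$. Its classical theory assumes a spectral density that is non-singular at every frequency. Differencing often destroys this property. First differences of a cointegrated process have spectral zeros at frequency zero, yearly differences can have them at any seasonal frequency, and second differences can have multiple zeros.

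Bauer (2025) shows that CVA stays consistent in the presence of simple zeros if the past horizon is $o(T^\delta)$, $\delta<1/5$. He also exhibits a bias that decays only like the inverse of the horizon, and advises against over-differencing. To follow this advice one must know whether the data are over-differenced, in how many directions, and how often. These numbers are of interest in their own right, because they are the cointegration indices of the undifferenced series. We show that they can be read off the first step of CVA.

The population side of this question was settled by Hannan and Poskitt (1988). For a vector ARMA process of full rank, the number of unit canonical correlations between the infinite future and the infinite past equals the number of zeros of the determinant of the transfer function on the unit circle. We know of no corresponding sampling theory. Order estimation from canonical correlations (Bauer, 2001) excludes such zeros. Poskitt (2000) and Bauer and Wagner (2002) use correlations close to one to count autoregressive unit roots. Tieplova and Loubaton (2021) keep the horizon fixed and let the dimension grow. The standard tests for moving average unit roots and for stationarity (Kwiatkowski et al., 1992; Saikkonen and Luukkonen, 1993; Canova and Hansen, 1995; Nyblom and Harvey, 2000; Davis and Song, 2011) take the frequency as known. They also use either a parametric model or an estimate of a long run variance.

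This paper supplies the sampling theory. Theorem~\ref{thm:main} gives the joint limit distribution of all canonical correlations that are generated by spectral zeros. Corollary~\ref{cor:count} turns it into a consistent estimator of all multiplicities. Theorem~\ref{thm:test} gives a test that works in the same $1/T$ neighbourhoods as the parametric tests at a known frequency. Theorem~\ref{thm:normal} gives a version with standard normal critical values.

The $1/T$ resolution is obtained with horizons proportional to $T$. This resembles the fixed-$b$ asymptotics of Kiefer and Vogelsang (2005), but here a sample covariance matrix with dimension proportional to $T$ has to be inverted. That matrix is not close to its expectation, so the perturbation arguments of Berk (1974), Poskitt (2007) and Bauer (2025) are not available. Our main technical results are a lower bound for it by a random spectral density (Lemma~\ref{lem:minor}) and a limit theorem for its inverse (Lemma~\ref{lem:inv}).

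The proofs borrow several known devices. The frequency domain view of random Toeplitz matrices is as in Sen and Vir\'ag (2013). Nets are combined with small ball probabilities as in Rudelson and Vershynin (2008). The split into good and bad frequency bands follows an idea of Kovrijkine (2001), and the logarithmic cut-off comes from potential theory.

\section{Canonical correlations in CVA}

We use equal future and past horizons, as in the simulations of Bauer (2025). Let
\[
Y_t^+=(y_t',\dots,y_{t+p-1}')',\qquad Y_t^-=(y_{t-1}',\dots,y_{t-p}')',
\]
and write $\langle a_t,b_t\rangle=N^{-1}\sum_{t=p+1}^{T-p+1}a_tb_t^*$ with $N=T-2p+1$. The star denotes the conjugate transpose. The sample canonical correlations $\hat\sigma_1\ge\dots\ge\hat\sigma_{ps}$, also written $\hat\sigma_i(p)$, are the singular values of
\[
\langle Y_t^+,Y_t^+\rangle^{-1/2}\langle Y_t^+,Y_t^-\rangle\langle Y_t^-,Y_t^-\rangle^{-1/2}.
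\]
CVA forms its state estimate from the leading singular vectors of this matrix. Under our assumptions all inverses below exist with probability tending to one.

\begin{Ex}\label{ex:one}
Let $y_t=\ve_t-\ve_{t-1}$ for scalar white noise with unit variance. After cumulating, the future consists of $\ve_{t+j}-\ve_{t-1}$, $0\le j<p$, and the past of $\ve_{t-1-j}-\ve_{t-1}$, $1\le j\le p$. Averaging either block recovers $-\ve_{t-1}$ with error variance $1/p$. The only non-zero population canonical correlation is therefore $\sigma_1=p/(p+1)$, and $p(1-\sigma_1^2)\to2$.
\end{Ex}

The general mechanism is the same. Differencing removes a finite dimensional space of trends. Future and past share a few variables, and each block recovers them as accurately as it can estimate these trends.

\section{Limit distribution of the canonical correlations}

\begin{Assumption}\label{ass}
With $L$ the backward shift,
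\[
y_t=h(e^{-\gamma/p}L)u_t,\qquad u_t=\Psi(L)\ve_t=\sum_{j\ge0}\Psi_j\ve_{t-j},
\]
where $\gamma\ge0$ is fixed and the following holds.
\begin{enumerate}
\item[(i)] The $\ve_t\in\mR^s$ are i.i.d.\ with mean zero, variance $I_s$ and finite fourth moments.
\item[(ii)] $\sum_j j^{1/2}\|\Psi_j\|<\infty$, and $F(\lambda)=\Psi(\lambda)\Psi(\lambda)^*$ is non-singular for $|\lambda|=1$.
\item[(iii)] $h(z)$ is a real $s\times s$ polynomial matrix. Its determinant has degree $r\ge0$, and its set of zeros $Z$ lies on the unit circle. The matrix is column reduced, with column degrees $\nu_1,\dots,\nu_s$.
\end{enumerate}
\end{Assumption}

The case of interest is $\gamma=0$. Positive $\gamma$ moves the zeros to $\lambda e^{\gamma/p}$ and serves to describe local alternatives. Column reduced means that the matrix of the highest coefficients of the columns is non-singular, so that $\sum_i\nu_i=r$. This is only a normalization, because a unimodular factor can be moved from $h$ to $\Psi$ (Kailath, 1980, Section 6.3).

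By the Smith form, every stable rational transfer function of full rank can be factored as $h\Psi$. Assumption~\ref{ass} thus covers the transfer functions of Bauer (2025), zeros of any multiplicity at any frequencies, and non-rational short run dynamics. Our noise assumption is stronger than his martingale difference assumption.

Write the Smith form as $h=V_1\,\mathrm{diag}(h_1,\dots,h_s)V_2$ with unimodular $V_1,V_2$. The multiplicity $k_{\lambda,i}$ of $\lambda\in Z$ as a zero of $h_i$ is called a \emph{partial multiplicity}. Let $r_l$ be the number of pairs $(\lambda,i)$ with $k_{\lambda,i}>l$. Then $\sum_{l\ge0}r_l=r$, and we put
\[
\kappa=\sum_{l\ge0}(2l+1)r_l=\sum_{\lambda,i}k_{\lambda,i}^2.
\]
The two-sided sequences annihilated by $h(e^{-\gamma/p}L)$ have the basis
\begin{equation}\label{eq:null}
n^{\lambda,i,l}_j=e^{-\gamma j/p}\,V_2(L)^{-1}e_i\,j^l\lambda^{-j}
=e^{-\gamma j/p}\lambda^{-j}\big(j^lv_{\lambda,i}+\text{lower powers of }j\big),
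\end{equation}
where $0\le l<k_{\lambda,i}$ and $e_i$ is the $i$-th unit vector. For each $\lambda$ the vectors $v_{\lambda,i}=V_2(\lambda)^{-1}e_i$ are linearly independent.

The blocks $Y_t^\pm$ involve the variables $u_{i,t+j}$ with $(i,j)$ in $\cI=\cI^-\cup\cI^0\cup\cI^+$, where
\[
\cI^-=\{-p-\nu_i\le j<-\nu_i\},\qquad \cI^0=\{-\nu_i\le j<0\},\qquad \cI^+=\{0\le j<p\}.
\]
Stack them in $U_t=(U_t^-,U_t^0,U_t^+)$. The $r$ variables in $U_t^0$ are those shared by future and past. Let $\bn=(\bn^-,\bn^0,\bn^+)$ be the matrix whose $r$ columns are the sequences \eqref{eq:null}, restricted to $\cI$. The square block $\bn^0$ is non-singular (see the Appendix). Define
\[
\zeta_t=(\bn^0)^{-1}U_t^0,\qquad \Xi=\lim_{p\to\infty}\mE\zeta_t\zeta_t^*>0,\qquad \hat\Sigma=\langle U_t,U_t\rangle,\qquad \Sigma=\mE\hat\Sigma.
\]

We identify a vector $d\in\mC^{\cI}$ with a sequence $d_j\in\mC^s$ that vanishes outside $\cI$, and write $\hat d(\omega)=\sum_jd_je^{-ij\omega}$. Integrals over frequencies are taken with respect to $d\omega/2\pi$. The first lemma replaces a bound on the smallest eigenvalue by a bound at each frequency. All proofs are in the Appendix.

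\begin{Lemma}\label{lem:minor}
For every $a>2$ there is $b_0(s,a)>0$ with the following property. If Assumption~\ref{ass} holds and $\limsup p/T\le b_0(s,a)$, then there are random functions $w_T>0$ such that, with probability tending to one,
\[
d^*\hat\Sigma d\ \ge\ \int w_T(\omega)|\hat d(\omega)|^2\qquad\text{for all }d\in\mC^\cI.
\]
Moreover, $\sup_{T,\omega}\mE w_T(\omega)^{-a}<\infty$ and $\sup_\omega w_T(\omega)^{-1}=O_P(T^{1/a})$.
\end{Lemma}

From now on $b_0=b_0(s,16)$, which depends only on the dimension. To describe the limits, let $B_\lambda$, $\lambda\in Z$, be Brownian motions with $\mE B_\lambda(1)B_\lambda(1)^*=F(\lambda)$. They are real for $\lambda=\pm1$ and circularly symmetric complex otherwise. They satisfy $B_{\bar\lambda}=\overline{B_\lambda}$ and are independent apart from this. For a step function $\psi:[-1,1]\to\mC^s$ put
\[
Q_\lambda(\psi)=\frac{b}{1-2b}\int_1^{1/b-1}\Big|\int_{-1}^1\psi(x)^*\,dB_\lambda(t+x)\Big|^2dt\qquad\text{if }b>0,
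\]
and $Q_\lambda(\psi)=\int_{-1}^1\psi^*F(\lambda)\psi\,dx$ if $b=0$. The \emph{inverse form} is
\[
[\phi,\phi]_\lambda=\sup_\psi\Big\{2\,\mathrm{Re}\int_{-1}^1\psi^*\phi\,dx-Q_\lambda(\psi)\Big\},
\]
where $\psi$ ranges over step functions with dyadic break points. We define $[\phi,\phi']_\lambda$ by polarization. For $b=0$ it equals $\int\phi^*F(\lambda)^{-1}\phi'\,dx$.

\begin{Lemma}\label{lem:inv}
Let Assumption~\ref{ass} hold, $p\to\infty$ and $p/T\to b\in[0,b_0]$. For $\lambda\in Z$ and piecewise continuous $\phi$, let $n_T(\lambda,\phi)\in\mC^\cI$ be deterministic vectors whose Euclidean distance from $\big(p^{-1/2}\lambda^{-j}\phi(j/p)\big)_{-p\le j<p}$ tends to zero. Then $[\phi,\phi]_\lambda<\infty$ almost surely, and jointly for finitely many such vectors
\[
n_T(\lambda,\phi)^*\,\hat\Sigma^{-1}\,n_T(\lambda',\phi')\ \dto\ 1_{\{\lambda=\lambda'\}}\,[\phi,\phi']_\lambda.
\]
\end{Lemma}

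For constant $\phi$, the left hand side is essentially the reciprocal of the spectral estimator of Capon (1969). The lemma therefore also gives the fixed-$b$ limit of that estimator.

Let $\Phi_\lambda(x)$ be the matrix with columns $e^{-\gamma x}x^lv_{\lambda,i}$, $0\le l<k_{\lambda,i}$, and let $\Phi_\lambda^+=\Phi_\lambda1_{[0,1]}$. Let $\Lambda$ be the $r\times r$ matrix that is block diagonal with respect to $\lambda$, with blocks
\[
\Lambda_\lambda=[\Phi_\lambda^+,\Phi_\lambda^+]_\lambda-[\Phi_\lambda^+,\Phi_\lambda]_\lambda\,[\Phi_\lambda,\Phi_\lambda]_\lambda^{-1}\,[\Phi_\lambda,\Phi_\lambda^+]_\lambda.
\]
For $b=0$ this reduces to
\begin{equation}\label{eq:b0}
\Lambda_\lambda^{-1}=\Big(\int_0^1\Phi_\lambda^*F(\lambda)^{-1}\Phi_\lambda\,dx\Big)^{-1}+\Big(\int_{-1}^0\Phi_\lambda^*F(\lambda)^{-1}\Phi_\lambda\,dx\Big)^{-1}.
\end{equation}
Finally, group the indices $(\lambda,i,l)$ by the degree $l$. For a positive definite $r\times r$ matrix $M$ let
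\[
M^{(l)}=M_{l,l}-M_{l,>l}M_{>l,>l}^{-1}M_{>l,l}
\]
be the $r_l\times r_l$ Schur complement with respect to the higher degrees.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, $p\to\infty$ and $p/T\to b\in[0,b_0]$.
\begin{enumerate}
\item[(a)] $(1-\hat\sigma_{r+1})^{-1}=o_P(p^{1/4})$.
\item[(b)] Divide $\hat\sigma_1,\dots,\hat\sigma_r$ into consecutive groups of sizes $\dots,r_2,r_1,r_0$, starting with the highest degree. Jointly for all $l$, the values
\[
p^{2l+1}(1-\hat\sigma_i^2),\qquad i\text{ in group }l,
\]
converge in distribution to the ordered eigenvalues of $(\Xi^{(l)}\Lambda^{(l)})^{-1}$. These eigenvalues are almost surely finite and positive. They are constants if $b=0$.
\end{enumerate}
\end{thm}

The case $b=0$ covers every horizon $p\to\infty$ with $p=o(T)$, without any further restriction on the rate.

\addtocounter{Ex}{-1}
\begin{Ex}[continuation]
For $y_t=\ve_t-\ve_{t-1}$ the theorem gives
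\[
p(1-\hat\sigma_1^2)\ \dto\ \inf\Big\{Q_1(\psi):\ \int_0^1\psi=1,\ \int_{-1}^0\psi=-1\Big\}.
\]
The limit is $2$ for $b=0$. For $b>0$ it is genuinely random: it is positive almost surely, and it is arbitrarily small with positive probability because $B_1$ can be uniformly small.

For $y_t=(1-L)^2\ve_t$ and $b=0$ one finds $\Xi^{(1)}=2$, $\Xi^{(0)}=1/2$, $\Lambda^{(1)}=1/24$ and $\Lambda^{(0)}=1/8$. Hence $p^3(1-\hat\sigma_1^2)\to12$ and $p(1-\hat\sigma_2^2)\to16$ in probability.
\end{Ex}

\section{Inference on the spectral zeros}

The rates in Theorem~\ref{thm:main} are separated by powers of $p$, so they can be recognized by counting. For $l\ge0$ put
\[
\hat R_l=\#\{i:\ 1-\hat\sigma_i^2<p^{-2l-1/2}\}.
\]

\begin{corollary}\label{cor:count}
Under the conditions of Theorem~\ref{thm:main}, with probability tending to one,
\[
\hat R_l=\sum_{\lambda,i}\max(k_{\lambda,i}-l,0)\qquad\text{for all }l\ge0.
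\]
In particular $\hat R_0=r$, and for every $k\ge1$ the number of partial multiplicities equal to $k$ is $\hat R_{k-1}-2\hat R_k+\hat R_{k+1}$.
\end{corollary}

For first differences of an $I(1)$ process, $\hat R_0$ estimates the cointegrating rank. For yearly differences it estimates the sum of the cointegrating ranks over all seasonal roots. For second differences of an $I(2)$ process, the counts for $k=2$ and $k=1$ estimate the two cointegration indices.

The limits in Theorem~\ref{thm:main} involve $\Xi$ and $F(\lambda)$. Both cancel when two horizons are compared. For a hypothesized $r\ge1$ define
\[
\tau_T=\sum_{i=1}^r\log\frac{1-\hat\sigma_i^2(p)}{1-\hat\sigma_i^2(2p)}.
\]
Let $\tilde\Lambda$ be defined like $\Lambda$, with $2b$, $2\gamma$ and $2^{-1/2}B_\lambda(2\,\cdot)$ in place of $b$, $\gamma$ and $B_\lambda$. The \emph{type} of $h$ consists of the list of partial multiplicities at each real zero and at each conjugate pair of complex zeros. It does not record where the zeros are.

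\begin{thm}\label{thm:test}
Let Assumption~\ref{ass} hold with $r\ge1$, $p\to\infty$ and $p/T\to b\in[0,b_0/2]$.
\begin{enumerate}
\item[(a)] $\tau_T\dto\tau(b,\gamma)=\kappa\log2+\log\det\tilde\Lambda-\log\det\Lambda$. The law of $\tau(b,\gamma)$ depends only on $s$, $b$, $\gamma$ and the type of $h$.
\item[(b)] For every $\epsilon>0$ there are $b>0$ and $\gamma_1>0$, depending only on $\epsilon$, $s$ and the type, such that
\[
\limsup_T\mP\big(\tau_T<\tfrac12\kappa\log2\big)\le\epsilon\ \text{ if }\gamma=0,\qquad
\liminf_T\mP\big(\tau_T<\tfrac12\kappa\log2\big)\ge1-\epsilon\ \text{ if }\gamma=\gamma_1.
\]
\end{enumerate}
\end{thm}

By (a), critical values can be simulated from differenced Gaussian white noise of the hypothesized type. In (b) the zeros lie at distance about $\gamma_1/(bT)$ from the unit circle. One may additionally reject whenever some $\hat R_l$ differs from its hypothesized value. By Corollary~\ref{cor:count} this leaves the limiting size unchanged and makes the test consistent against every process with a different collection of multiplicities.

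For simple zeros, which is the case studied by Bauer (2025), no simulation is needed if the horizon is somewhat shorter.

\begin{thm}\label{thm:normal}
Let Assumption~\ref{ass} hold with $\gamma=0$, $r\ge1$ and all $k_{\lambda,i}\le1$. If $T^{1/2+\delta}\le p\le T^{1-\delta}$ for some $\delta>0$, then
\[
\sqrt{\frac{T}{2rp}}\,\big(\tau_T-r\log2\big)\ \dto\ \mathcal N(0,1).
\]
\end{thm}

For simple zeros and $\gamma>0$, formula \eqref{eq:b0} gives $\tau(0,\gamma)=r\log2-r\log(1+\tanh^2\gamma)$. Small values of $\tau_T$ therefore speak against exact zeros.

\section{Conclusions}

The slow convergence that biases CVA for over-differenced data also carries information. The speed at which the canonical correlations approach one determines the number and the multiplicities of the spectral zeros. Their change between two horizons gives asymptotically pivotal tests. Over-differencing can thus be diagnosed from quantities that CVA computes anyway.

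The results have limits. The constant $b_0$ delivered by the proof is small, and we have not tried to find the largest admissible value. The noise is independent, the horizon is deterministic, and there are no deterministic terms. The frequencies are not needed, but they are not estimated either. All statements are asymptotic, and we have not examined finite sample accuracy.

\appendix
\section*{Appendix: Notation and two standard bounds}

Constants $C,c>0$ may depend on the process, but not on $T$ or $p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. For deterministic $d,d'$,
\begin{equation}\label{eq:var}
\mE\,d^*\hat\Sigma d\le C|d|^2,\qquad \mathrm{Var}(d^*\hat\Sigma d')\le CT^{-1}\|d\|_1^2\,|d'|^2.
\end{equation}
The first bound holds because $F$ is bounded. For the second, $d^*\hat\Sigma d'$ is a quadratic form in $(\ve_t)$ whose matrix has Hilbert--Schmidt norm at most $CT^{-1/2}\|d\|_1|d'|$. The same bounds hold for summable filters applied directly to $\ve_t$.

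The periodogram $I(\omega)=N^{-1}|\sum_{t=1-r}^Tu_te^{it\omega}|^2$ satisfies
\begin{equation}\label{eq:per}
\sup_\omega\mE I(\omega)^2\le C,\qquad \lambda_{\max}(\hat\Sigma)\le\sup_\omega I(\omega)=O_P(\log T).
\end{equation}
For $u_t=\ve_t$ the last bound follows from symmetrization and the Salem--Zygmund inequality (Kahane, 1985, Chapter 6), which give $\mE\sup_\omega I\le C\log T$. The general case follows from Minkowski's inequality and $\sum_j\|\Psi_j\|<\infty$.

\section*{Proof of Lemma~\ref{lem:minor}}

Let $m=\lfloor\beta T\rfloor$, where $\beta\le1/8$ is fixed in Step 3, and put $b_0(s,a)=\beta/3$. It suffices to consider large $T$. Then $N\ge T/2$, and the lags in $\cI$ lie in a window $W$ of $m$ consecutive integers.

For a finitely supported $d$ let $z_t(d)=\sum_jd_j'u_{t+j}$. For $i=0,1,2$ let $q_i(d)=N^{-1}\sum|z_t(d)|^2$, where the sum runs over $p+1\le t\le T-p+1-im$. Thus $q_0(d)=d^*\hat\Sigma d$. If $\phi$ is a scalar filter supported on $\{0,\dots,m-1\}$, then $z_t(\phi*d)=\sum_l\phi_lz_{t+l}(d)$. By Parseval's identity, for any family of such filters,
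\begin{equation}\label{eq:bank}
\sum_kq_{i+1}(\phi_k*d)\le q_i(d)\qquad\text{if }\sum_k|\hat\phi_k|^2\le1.
\end{equation}

\emph{Step 1: Local constants.} Let $\omega_k=2\pi k/m$ and $\mathcal B_k=\{\omega:|\omega-\omega_k|\le2\pi D/m\}$, with an absolute constant $D$ fixed in Step 4. Let $\mathcal G_k$ be the set of unit vectors $g$ supported on $W_1=W+\{0,\dots,m-1\}$ with $\int_{\mathcal B_k}|\hat g|^2\ge1/2$. Put $\varrho_k=\min\{1,\inf_{\mathcal G_k}q_1\}$. We claim that for some $x_0$, uniformly in $k$,
\begin{equation}\label{eq:claim}
\mP(\varrho_k<e^{-x})\le e^{-(a+1)x},\qquad x_0\le x\le\tfrac12\log T.
\end{equation}
Fix $k$ and $x$, and let $M=\lceil(a+1)x\rceil$.

\emph{Step 2: Reduction to a net.} Let $\psi$ be the $M$-fold convolution of the uniform distribution on $\lfloor m/M\rfloor$ consecutive points starting at $0$, multiplied by $e^{il\omega_k}$. It is supported on $\{0,\dots,m-1\}$, and
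\[
1-\frac{m^2\theta^2}{24M}\ \le\ |\hat\psi(\omega_k+\theta)|\ \le\ \min\Big\{1,\frac{2\pi M}{m|\theta|}\Big\}^M,\qquad|\theta|\le\pi.
\]
The lower bound uses that the variance of the distribution is at most $m^2/(12M)$. For large $x_0$ it gives $|\hat\psi|\ge1/2$ on $\mathcal B_k$.

Let $\Pi_0$ be the orthogonal projection, among sequences on $W_1$, onto $e^{ij\omega_k}$ times vector polynomials in $j$ of degree less than $130M$. Put $\theta_0=2\pi eM/m$. By Taylor's formula at the centre of $W_1$, for $|\theta|\le\theta_0$ the scalar sequence $e^{ij(\omega_k+\theta)}$ has distance at most
\[
\sqrt{2m}\,(m\theta_0)^{130M}/(130M)!\le\sqrt{2m}\,e^{-130M}
\]
from the corresponding scalar space. For any $\theta$ this distance is at most $\sqrt{2m}$. Since $m\int_{|\theta|>\theta_0}|\hat\psi(\omega_k+\theta)|^2\le Ce^{-2M}$, the map $g\mapsto\psi*(I-\Pi_0)g$ has squared Hilbert--Schmidt norm at most $Ce^{-2M}$. The map $g\mapsto\psi*\Pi_0g$ has squared Hilbert--Schmidt norm at most $CM$.

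Compose these two maps with $g\mapsto N^{-1/2}(z_t(g))_t$ and use $\mE q_2(g)\le C|g|^2$. This yields a random variable $X$ with $\mE X^2\le CMe^{-2M}$ such that
\[
q_2\big(\psi*(g-g')\big)\le X^2\qquad\text{if }|g|=|g'|=1\text{ and }|\Pi_0(g-g')|\le e^{-M}.
\]
By Markov's inequality, $\mP(X^2>e^{-x})\le\frac12e^{-(a+1)x}$ for large $x_0$.

Take a maximal subset of $\mathcal G_k$ whose projections under $\Pi_0$ are $e^{-M}$-separated. It has at most $(3e^M)^{260sM}\le\exp(C_0sa^2x^2)$ elements, with an absolute constant $C_0$. If $\varrho_k<e^{-x}$ and $X^2\le e^{-x}$, then by \eqref{eq:bank} some element $g'$ of this net satisfies $q_2(\psi*g')\le4e^{-x}$.

\emph{Step 3: One element of the net.} The vector $\psi*g'$ has norm at most one, and its Fourier transform has squared mass at least $1/8$ on $\mathcal B_k$. Hence its real or its imaginary part $v$ satisfies $\max|\hat v|^2\ge m/(64D)$. Also $|v|\le1$ and $q_2(v)\le q_2(\psi*g')$.

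Let $z$ be the vector of the at least $T/4$ values $z_t(v)$ that enter $q_2$. Write $z=\sum_tG_t\ve_t$. Then $\|G_t\|^2_{\HS}\le C$ and $\sum_t\|G_t\|^2_{\HS}\le CT$. Put $\alpha=e^x/N\le2T^{-1/2}$. With $\eta$ a standard normal vector independent of the data and $\varphi$ the characteristic function of $\ve_t$,
\[
\mE e^{-\alpha|z|^2/2}=\mE e^{i\sqrt\alpha\,\eta'z}\le\mE\prod_t|\varphi(\sqrt\alpha\,G_t'\eta)|.
\]
There is $c_1>0$ such that $|\varphi(y)|\le e^{-|y|^2/4}$ for $|y|\le c_1$. The probability that $\sqrt\alpha|G_t'\eta|>c_1$ for some $t$ is at most $\sum_tC\exp\{-c/(\alpha\|G_t\|_{\HS}^2)\}\le e^{-c\sqrt T}$. Therefore
\[
\mE e^{-\alpha|z|^2/2}\le\det\big(I+\tfrac\alpha2\mathrm{Var}(z)\big)^{-1/2}+e^{-c\sqrt T}.
\]
The matrix in the determinant is Toeplitz, with symbol at least $f=1+c\alpha|\hat v|^2$. Prediction from a finite past is no better than prediction from the infinite past. So by the Szeg\H{o}--Kolmogorov formula its log determinant is at least $TH/4$, where $H=\int\log f$.

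We bound $H$ from below. The function $f\ge1$ is a trigonometric polynomial of degree at most $3m$, and $\max f\ge c\beta e^x\ge e^{x/2}$ for large $x_0$. Write $f(\omega)=|A(e^{i\omega})|^2$ with a polynomial $A$ that has no zeros in the unit disc. For $|z_0|\ge1$ and $0<\rho<1$,
\[
|\rho-z_0|^2-\rho|1-z_0|^2=(1-\rho)(|z_0|^2-\rho)\ge0.
\]
Hence $f(\omega)\le\rho^{-3m}|A(\rho e^{i\omega})|^2$. The Poisson formula and $\log f\ge0$ give $\log|A(\rho e^{i\omega})|^2\le H(1+\rho)/(1-\rho)$. With $\rho=e^{-y}$ we obtain
\[
x/2\le\log\max f\le\inf_{y>0}\big(3my+H+2H/y\big)=H+2\sqrt{6mH}.
\]
Since $x\le\log T$, this forces $H\ge x^2/(192m)$ for large $T$. Consequently
\[
\mP\big(q_2(v)\le4e^{-x}\big)=\mP(\alpha|z|^2\le4)\le e^2\big(e^{-x^2/(1536\beta)}+e^{-c\sqrt T}\big).
\]
Choose $\beta$ with $1/(1536\beta)\ge C_0sa^2+1$. The union bound over the net is then at most $\frac12e^{-(a+1)x}$ for large $x_0$ and $T$. This proves \eqref{eq:claim}.

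\emph{Step 4: Patching the bands.} Let $\tilde\varrho_k=\max(\varrho_k,T^{-1/2})$. By \eqref{eq:claim}, $\mE\tilde\varrho_k^{-a}\le C$, and with probability tending to one $\tilde\varrho_k=\varrho_k$ for all $k$. We work on this event. With $|k-l|$ the cyclic distance, put
\[
w_k=\min_l\tilde\varrho_l\,(1+|k-l|)^{1/2}.
\]
Then $w_k\le\tilde\varrho_k$ and $w_l\le w_k(1+|k-l|)^{1/2}$. Moreover $\mE w_k^{-a}\le C\sum_l(1+|k-l|)^{-a/2}\le C$, and so $\max_kw_k^{-1}=O_P(T^{1/a})$.

Every $g$ supported on $W_1$ satisfies
\[
q_1(g)\ge w_k\Big(\int_{\mathcal B_k}|\hat g|^2-\tfrac12|g|^2\Big).
\]
Indeed, either the bracket is not positive or $g/|g|\in\mathcal G_k$. Apply this to $g=\phi_k*d$, where $\phi_{k,l}=m^{-1}e^{il\omega_k}$ for $0\le l<m$. These filters satisfy $\sum_k|\hat\phi_k|^2=1$, so \eqref{eq:bank} gives
\[
q_0(d)\ge\int|\hat d(\omega)|^2\sum_kw_k|\hat\phi_k(\omega)|^2\big(1_{\mathcal B_k}(\omega)-\tfrac12\big).
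\]
Let $\omega_{k(\omega)}$ be the grid point nearest to $\omega$. The term $k=k(\omega)$ in the sum is at least $(2/\pi^2)w_{k(\omega)}$. For $j=|k-k(\omega)|\ge1$ we have $|\hat\phi_k(\omega)|^2\le(2j-1)^{-2}$. The negative terms therefore add up to at most
\[
w_{k(\omega)}\sum_{j\ge D-1}(1+j)^{1/2}(2j-1)^{-2}
\]
in modulus. For a large absolute $D$ this is below $w_{k(\omega)}/10$. The lemma holds with $w_T(\omega)=w_{k(\omega)}/10$. \qed

\section*{Proof of Lemma~\ref{lem:inv}}

Write $q(d)=d^*\hat\Sigma d$ and work on the event of Lemma~\ref{lem:minor}. Let $\mathcal C$ be convolution with the sequence $N^{-1/2}u_{-t}'$, in which $u_t$ is set to zero outside $1-r\le t\le T$. Its Fourier multiplier has squared norm $I(\omega)$. Let $P$ be the restriction to $p+1\le-t\le T-p+1$, and let $\Pi$ be the restriction to $\cI$. Then $q(d)=|P\mathcal Cd|^2$ for $d\in\mC^\cI$, and $\mathcal C$ commutes with scalar convolutions.

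\emph{Step 1: Small deterministic errors are harmless.} Let $k$ be a deterministic vector and $K$ a deterministic Hilbert--Schmidt operator with Fourier kernel $\hat K(\omega,\omega')$. By Lemma~\ref{lem:minor} and the Cauchy--Schwarz inequality, for all $d\in\mC^\cI$,
\begin{equation}\label{eq:hs}
\begin{gathered}
|k^*d|^2\le q(d)\int\frac{|\hat k|^2}{w_T},\qquad
|\mathcal CKd|^2\le q(d)\iint\frac{I(\omega)\|\hat K(\omega,\omega')\|^2}{w_T(\omega')},\\
|K\mathcal Cd|^2\le q(d)\iint\frac{I(\omega')\|\hat K(\omega,\omega')\|^2}{w_T(\omega')}.
\end{gathered}
\end{equation}
By \eqref{eq:per} and $\mE w_T^{-2}\le C$, the first integral has expectation at most $C|k|^2$, and the other two have expectation at most $C\|K\|_{\HS}^2$. In particular $k^*\hat\Sigma^{-1}k=O_P(|k|^2)$. We may thus assume that $n_T(\lambda,\phi)$ is exactly the vector displayed in the lemma.

\emph{Step 2: A finite dimensional problem.} Let $\mathcal S_J$ be the span of the vectors $n_T(\lambda,\psi)$, where $\lambda\in Z$ and $\psi$ is constant on the dyadic intervals of length $2^{-J}$. For $n=n_T(\lambda,\phi)$,
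\[
G_T:=n^*\hat\Sigma^{-1}n=\max_{d\in\mC^\cI}\{2\,\mathrm{Re}\,n^*d-q(d)\}.
\]
Let $G_{T,J}\le G_T$ be the maximum over $\mathcal S_J$. We show that for every $\epsilon'>0$
\begin{equation}\label{eq:gal}
\lim_{J\to\infty}\limsup_{T\to\infty}\mP(G_T-G_{T,J}>\epsilon')=0.
\end{equation}

Fix $\epsilon>0$. For $0<\epsilon_1<\epsilon$ let $\chi(x)=\{2|x|\log(\epsilon/\epsilon_1)\}^{-1}$ on $\epsilon_1\le|x|\le\epsilon$, and let $\chi=0$ elsewhere. Then $\int\chi=1$, and $\int|x|\chi^2\,dx\le\epsilon$ if $\epsilon_1$ is small enough. Let $S$ be convolution with $S_j=p^{-1}\lambda^{-j}\chi(j/p)$, so that $\|S\|\le1+o(1)$. The commutator of $S$ with the restriction to any interval has squared Hilbert--Schmidt norm at most
\[
2\sum_j|j||S_j|^2\le2\epsilon+o(1).
\]
This applies to $[P,S]=PS-SP$ and, component by component, to $[\Pi,S]$.

Let $E_J$ be the orthogonal projection onto the part of $\mathcal S_J$ with frequency $\lambda$. After removing the modulation, $\Pi S$ is a discretization of the operator with the square integrable kernel $1_{[-1,1]}(x)\chi(x-x')$. Hence $\lim_J\limsup_T\|(I-E_J)\Pi S\|_{\HS}=0$. It follows that for large $J$ the operator
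\[
K=[\Pi,S]-(I-E_J)\Pi S
\]
satisfies $\limsup_T\|K\|^2_{\HS}\le C\epsilon$.

Now take the maximizer $d=\hat\Sigma^{-1}n$, for which $q(d)=n^*d=G_T=O_P(1)$. Put $\tilde d=E_J\Pi Sd\in\mathcal S_J$. Since $\Pi d=d$, we have $\tilde d=Sd+Kd$, and therefore
\[
P\mathcal C\tilde d=SP\mathcal Cd+[P,S]\mathcal Cd+P\mathcal CKd,\qquad n^*d-n^*\tilde d=(n-S^*E_Jn)^*d.
\]
As $T\to\infty$ and then $J\to\infty$, the norm $|n-S^*E_Jn|$ tends to $\|\phi-\chi*\phi\|_{L^2}$, where $\phi$ is extended by zero. This is small for small $\epsilon$. By \eqref{eq:hs},
\[
q(\tilde d)^{1/2}\le(1+o(1)+X_1)\,G_T^{1/2},\qquad |n^*\tilde d-G_T|\le X_2\,G_T^{1/2},
\]
where $\limsup_T\mE(X_1^2+X_2^2)$ can be made arbitrarily small by choosing first $\epsilon$ and then $J$. Since $G_{T,J}\ge2\,\mathrm{Re}\,n^*\tilde d-q(\tilde d)$, this proves \eqref{eq:gal}.

\emph{Step 3: The limit.} Suppose $b>0$. The processes $p^{-1/2}\sum_{t\le px}\lambda^tu_t$, $\lambda\in Z$, converge jointly to the $B_\lambda(x)$, uniformly on compact sets. This is the invariance principle of Chan and Wei (1988), extended to linear processes by the decomposition of Phillips and Solo (1992).

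For a step function $\psi$, the quantity $\lambda^t\,n_T(\lambda,\psi)^*U_t$ is a fixed linear combination of increments of these processes. As a function of $t/p$ it converges to $\int\psi(x)^*dB_\lambda(t/p+x)$. Products that belong to different frequencies contain an oscillating factor and average to zero. Hence the restriction of $q$ to $\mathcal S_J$ converges in distribution to the direct sum of the $Q_\lambda$.

For $b=0$ the same holds in probability. The variances are $O(p/T)$ by \eqref{eq:var}, and the expectations converge because the autocovariances of $u_t$ are summable.

By Step 1, the inverse of the restricted form is bounded in probability, so its limit is non-singular almost surely. Thus $G_{T,J}\dto G_{\infty,J}$, the value of the problem defining $[\phi,\phi]_\lambda$ when $\psi$ is restricted to level $J$. The $G_{\infty,J}$ increase to $[\phi,\phi]_\lambda$. This limit is finite because $G_{T,J}\le G_T=O_P(1)$.

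For several vectors, $G_T$ and $G_{T,J}$ become matrices with $G_T-G_{T,J}\ge0$, so \eqref{eq:gal} for the diagonal entries suffices. The standard approximation theorem (Billingsley, 1999, Theorem 3.2) completes the proof. \qed

\section*{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:count}}

\emph{Step 1: The condition number.} Let $\hat c=\lambda_{\max}(\hat\Sigma)/\lambda_{\min}(\hat\Sigma)$. If $p<T^{1/3}$, then $\mE\|\hat\Sigma-\Sigma\|_{\HS}^2=O(p^2/T)\to0$ by \eqref{eq:var}, and $\hat c=O_P(1)$. Otherwise Lemma~\ref{lem:minor} and \eqref{eq:per} give $\hat c=O_P(T^{1/16}\log T)$. In both cases $\hat c=o_P(p^{1/4})$.

\emph{Step 2: Reduction to an $r\times r$ matrix.} Both $h(0)$ and the matrix of highest column coefficients are non-singular. So the recursion $h(e^{-\gamma/p}L)n=0$ can be solved forwards and backwards from the values on $\cI^0$. A null sequence that vanishes on $\cI^0$ therefore vanishes everywhere, and $\bn^0$ is non-singular.

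Subtracting $\bn\zeta_t$ from $U_t$ leaves $Y_t^\pm$ unchanged and makes the middle block zero. By the same two recursions, $Y_t^\pm$ is a non-singular block triangular transformation of $U_t^\pm-\bn^\pm\zeta_t$.

Let $\bn_+$ equal $\bn$ on $\cI^+$ and zero elsewhere. Pairs of linear combinations of future and past correspond one-to-one to vectors $d=(d^-,d^0,d^+)$ with $\bn^*d=0$. Writing $e=\bn_+^*d$, the pair is
\[
\mathcal Ad=\big(d^{+*}U_t^+-e^*\zeta_t,\ \ d^{-*}U_t^-+d^{0*}U_t^0+e^*\zeta_t\big),
\]
and its two components add up to $d^*U_t$. Give the domain the norm $(d^*\hat\Sigma d)^{1/2}$. Give a pair the norm whose square is the sum of its two sample second moments. In canonical coordinates one sees that $\mathcal A$ has the singular values $(1\mp\hat\sigma_i)^{-1/2}$.

Compare $\mathcal A$ with $\mathcal A_0d=(-e^*\zeta_t,\,e^*\zeta_t)$. The squared norm of $(\mathcal A-\mathcal A_0)d$ is at most $\lambda_{\max}(\hat\Sigma)|d|^2\le\hat c\,d^*\hat\Sigma d$. The non-zero squared singular values of $\mathcal A_0$ are $2\mu_1\ge\dots\ge2\mu_r$, where the $\mu_i$ are the eigenvalues of $\hat\Xi\hat\Lambda$, with $\hat\Xi=\langle\zeta_t,\zeta_t\rangle$ and
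\[
\hat\Lambda=\bn_+^*\hat\Sigma^{-1}\bn_+-\bn_+^*\hat\Sigma^{-1}\bn\,(\bn^*\hat\Sigma^{-1}\bn)^{-1}\bn^*\hat\Sigma^{-1}\bn_+.
\]
With $\mu_i=0$ for $i>r$, Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\big|(1-\hat\sigma_i)^{-1/2}-(2\mu_i)^{1/2}\big|\le\hat c^{\,1/2},\qquad 1\le i\le ps.
\end{equation}
Together with Step 1 this proves (a).

\emph{Step 3: Separation of the scales.} Order the indices by decreasing degree and let $\Delta=\mathrm{diag}(p^{l+1/2})$. By \eqref{eq:null}, the columns of $\bn\Delta^{-1}$ and $\bn_+\Delta^{-1}$ are vectors of the kind treated in Lemma~\ref{lem:inv}, with the columns of $\Phi_\lambda$ and $\Phi_\lambda^+$ as the functions $\phi$. These functions are linearly independent. Also $[\phi,\phi]_\lambda>0$ whenever $\phi\ne0$ in $L^2$, because some step function is not orthogonal to $\phi$. Hence
\begin{equation}\label{eq:lam}
\Lambda_T:=\Delta^{-1}\hat\Lambda\Delta^{-1}\dto\Lambda>0,\qquad\text{while }\hat\Xi\to\Xi\text{ in probability.}
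\end{equation}

For a block lower triangular matrix $K=O_P(1)$ with block diagonal part $K_0$, we have $\Delta K\Delta^{-1}=K_0+o_P(1)$. Take a Cholesky factorization $\hat\Xi=KK^*$ and put $\tilde K=\Delta K\Delta^{-1}$. The $\mu_i$ are the eigenvalues of $\Delta\tilde K^*\Lambda_T\tilde K\Delta$. Take a second Cholesky factorization $\tilde K^*\Lambda_T\tilde K=RR^*$. Then
\[
\Delta RR^*\Delta=(I+o_P(1))\,R_0\Delta^2R_0^*\,(I+o_P(1))^*.
\]
By the minimax principle, the $\mu_i$ equal the eigenvalues of the blocks $p^{2l+1}R_{l,l}R_{l,l}^*$ up to factors $1+o_P(1)$. Furthermore,
\[
R_{l,l}R_{l,l}^*=K_{l,l}^*\Lambda_T^{(l)}K_{l,l}+o_P(1),\qquad K_{l,l}K_{l,l}^*=\hat\Xi^{(l)}.
\]
So the $p^{-2l-1}\mu_i$ in group $l$ converge in distribution to the eigenvalues of $\Xi^{(l)}\Lambda^{(l)}$. In particular $\mu_r^{-1}=O_P(1/p)$, and \eqref{eq:weyl} gives
\begin{equation}\label{eq:rel}
(1-\hat\sigma_i^2)\,\mu_i=1+O_P\big((\hat c/p)^{1/2}\big),\qquad i\le r.
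\end{equation}
This proves (b).

By (a) and (b), with probability tending to one $\hat R_l$ counts exactly the members of the groups $l,l+1,\dots$. Their number is $\sum_{l'\ge l}r_{l'}=\sum_{\lambda,i}\max(k_{\lambda,i}-l,0)$, which proves the corollary. \qed

\section*{Proof of Theorem~\ref{thm:test}}

(a) The proof of Lemma~\ref{lem:inv} approximates all statistics by continuous functions of the same partial sum processes. It therefore holds jointly for the horizons $p$ and $2p$. The matrix $\hat\Xi$ has the same limit for both horizons, and $\det\Delta^2=p^\kappa$. Now \eqref{eq:lam} and \eqref{eq:rel} give the stated limit.

Both determinants factor over $\lambda$. Replacing $B_\lambda$ by the standard Brownian motion $F(\lambda)^{-1/2}B_\lambda$, and $v_{\lambda,i}$ by $F(\lambda)^{-1/2}v_{\lambda,i}$, does not change $\Lambda_\lambda$ or $\tilde\Lambda_\lambda$.

Next orthonormalize the $v_{\lambda,i}$ by the Gram--Schmidt method, in the order of decreasing $k_{\lambda,i}$. This is a deterministic change of basis within each degree. It multiplies $\det\Lambda_\lambda$ and $\det\tilde\Lambda_\lambda$ by the same factor. Finally a unitary map, which is orthogonal if $\lambda$ is real, sends the resulting vectors to unit vectors and preserves the law of the standard Brownian motion. What remains depends only on $s$, $b$, $\gamma$ and the type.

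(b) Clearly $\tau(0,0)=\kappa\log2$. Now let $b=0$ and substitute $x\mapsto x/\gamma$ in \eqref{eq:b0}. After the columns of degree $l$ are rescaled by $\gamma^{l+1/2}$, the first integral tends to a positive definite matrix as $\gamma\to\infty$, and the inverse of the second tends to zero. Hence $\gamma^\kappa\det\Lambda$ has a positive limit, and $\tau(0,\gamma)\to0$. Fix $\gamma_1$ with $\tau(0,\gamma_1)<\frac12\kappa\log2$.

It remains to show that $\tau(b,\gamma)\to\tau(0,\gamma)$ in probability as $b\to0$, for fixed $\gamma$. Fix one process of the given type and a sequence $b_j\to0$. By (a) there are increasing $T_j$ with $p_j=\lfloor b_jT_j\rfloor\ge j$ such that the law of $\tau_{T_j}$ is within L\'evy distance $1/j$ of the law of $\tau(b_j,\gamma)$. Since $p_j/T_j\to0$, part (a) with $b=0$ shows that $\tau_{T_j}\to\tau(0,\gamma)$ in probability. \qed

\section*{Proof of Theorem~\ref{thm:normal}}

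Put $\epsilon_T=(p/T)^{1/2}$ and use Lemma~\ref{lem:minor} with $a>\max(2,2/\delta)$. Then $p^{-1/2}=o(\epsilon_T)$ and $(\hat c/p)^{1/2}=o_P(\epsilon_T)$. Also $\hat\Xi=\Xi+O_P(T^{-1/2})$. By \eqref{eq:rel},
\[
\tau_T=\log\det\hat\Lambda(2p)-\log\det\hat\Lambda(p)+o_P(\epsilon_T).
\]
A change of basis does not affect this difference. We may therefore assume that, for each $\lambda$, the vectors $e_{\lambda,i}=\Psi(\lambda)^{-1}v_{\lambda,i}$ are orthonormal, with $e_{\bar\lambda,i}=\overline{e_{\lambda,i}}$.

\emph{Step 1: Linearization.} For deterministic vectors $n,n'$ of bounded norm put $g=\Sigma^{-1}n$ and $g'=\Sigma^{-1}n'$. Then
\[
n^*\hat\Sigma^{-1}n'=n^*\Sigma^{-1}n'-g^*(\hat\Sigma-\Sigma)g'+g^*(\hat\Sigma-\Sigma)\hat\Sigma^{-1}(\hat\Sigma-\Sigma)g'.
\]
By \eqref{eq:var}, the second term is $O_P(\epsilon_T)$ and $\mE|(\hat\Sigma-\Sigma)g|^2=O(\epsilon_T^2)$. The last term is thus $O_P(\epsilon_T^2T^{1/a})=o_P(\epsilon_T)$.

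Let $\mathrm{sgn}(j)=1$ for $j\ge0$ and $-1$ otherwise. Since $2\bn_+=\bn+\mathrm{sgn}\cdot\bn$, we need this expansion for the $2r$ vectors
\[
(2p)^{-1/2}\lambda^{-j}v_{\lambda,i}\qquad\text{and}\qquad(2p)^{-1/2}\,\mathrm{sgn}(j)\,\lambda^{-j}v_{\lambda,i}.
\]
Shifting such a vector by $k$ lags multiplies it by a power of $\lambda$, up to an error of norm $O((|k|/p)^{1/2})$. Assumption~\ref{ass}(ii) therefore gives $\Sigma^{-1}n=F(\lambda)^{-1}n+O(p^{-1/2})$ in norm. In particular the $2r\times2r$ matrix of the values $n^*\Sigma^{-1}n'$ is $I+O(p^{-1/2})$.

For the same reason, $g^*U_t$ is a filter of $(\ve_t)$ that differs by $O(p^{-1/2})$ in norm from the one obtained by replacing $\Psi(L)$ with $\Psi(\lambda)$. By \eqref{eq:var}, these replacements change the second term by $o_P(\epsilon_T)$. Taking the Schur complement and the log determinant, we get
\[
\log\det\hat\Lambda(p)=r\log\frac p2-\sum_{\lambda,i}\Big(\frac1N\sum_t|\eta_t^{\lambda,i}|^2-1\Big)+o_P(\epsilon_T),
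\]
where
\[
\eta_t^{\lambda,i}=(2p)^{-1/2}\sum_{j=-p}^{p-1}\mathrm{sgn}(j)\,\lambda^j\,e_{\lambda,i}^*\ve_{t+j}.
\]
The same holds for the horizon $2p$.

\emph{Step 2: The quadratic form.} The filter $(2p)^{-1/2}\mathrm{sgn}(j)$ has autocorrelation $\rho(k/p)$ at lag $k$. Here $\rho(x)=1-3|x|/2$ for $|x|\le1$, $\rho(x)=|x|/2-1$ for $1\le|x|\le2$, and $\rho(x)=0$ for $|x|>2$. Put $\rho_1(x)=\rho(x)-\rho(x/2)$. Then
\[
\tau_T-r\log2=\sum_{t,t'=1}^T\ve_t'A_{t-t'}\ve_{t'}+o_P(\epsilon_T),\qquad
A_k=\frac{\rho_1(k/p)}{T}\sum_{\lambda,i}\lambda^{-k}e_{\lambda,i}e_{\lambda,i}^*.
\]
The end effects and the replacement of $N$ by $T$ contribute a centred quadratic form whose matrix has Hilbert--Schmidt norm $O(p/T)$, which is negligible. The matrices $A_k$ are real, $A_{-k}=A_k'$ and $A_0=0$. Different frequencies are asymptotically orthogonal. So the variance of the quadratic form is
\[
2\sum_{t,t'}\|A_{t-t'}\|_{\HS}^2\sim\frac{2rp}{T}\int\rho_1^2\,dx=\frac{2rp}{T}\cdot2\Big(\frac3{16}+\frac7{48}+\frac16\Big)=\frac{2rp}T.
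\]
Group the terms according to $\max(t,t')$ into blocks of length $4p$. The $O(T/p)$ block sums are centred and 1-dependent. Each is an off-diagonal quadratic form whose matrix has Hilbert--Schmidt norm $O(p/T)$, so its fourth moment is $O((p/T)^4)$. The Lyapunov ratio is $O(p/T)\to0$, and the central limit theorem for 1-dependent arrays completes the proof. \qed

\end{document}
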